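# Wealth Level Thresholds in Goal-Directed MDPs: A Characterization, and an Exact Algorithm for Sumex Utility Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wealth level threshold is a level below which one stationary and deterministic policy maximizes the expected utility. Liu and Koenig proved that thresholds exist for the one-switch utility functions $w-D\gamma^w$ and based an exact algorithm on them. We determine all utility functions with this property for goal-directed Markov decision problems with strictly negative rewards and finite optimal values. A non-decreasing utility function has a threshold in every such problem if and only if its preference between any two finite lotteries stops changing as the wealth level approaches negative infinity. Power, logarithmic and sumex utility functions (sums of polynomials times exponentials) all qualify. We give an explicit threshold and extend exact backward induction to all sumex utility functions. For power utility functions, rational probabilities and integer rewards written in unary, the stationary policy can be found in polynomial time. We also show that thresholds can fail to exist once cycles with positive reward are allowed, even for one-switch utility functions.

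**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search—*Dynamic Programming*

**General Terms:** Algorithms, Theory

**Keywords:** Backward Induction, Markov Decision Problem, Planning, Sumex Utility Function, Utility Theory

## 1. INTRODUCTION

The best action of a risk-sensitive planner can depend on how much it has already spent. An optimal policy must then prescribe actions for infinitely many wealth levels, which is the main obstacle to exact planning. Liu and Koenig [13] removed this obstacle for the one-switch utility functions $w-D\gamma^w$ with $D>0$ and $0<\gamma<1$. They proved that a stationary policy is optimal below a threshold, used backward induction above it, and left other nonlinear utility functions for future work. General utility functions have been treated by state augmentation [1] and by piecewise linear approximation [12], neither of which supplies a threshold. Thresholds are known for other particular objectives, including an exponential utility with a bonus for reaching the goal [8] and the variance-penalized expectation [16].

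We settle the existence of thresholds in the model of [13], which has strictly negative rewards and finite optimal values. An obviously necessary condition is that a threshold exists for every single choice between two finite lotteries. We show that this condition is also sufficient (Theorems 7 and 8), even though a policy generally has infinitely many outcomes and its value has no closed form. We then show how far the assumption on the rewards can be relaxed (Theorem 9). For integer rewards and a class of utility functions that includes the power and sumex ones, we find the stationary policy with linear programs (Theorem 10). Finally, we obtain an exact algorithm for all sumex utility functions (Theorem 11).

Policy iteration over an asymptotic order comes from the theory of Blackwell optimality [4, 10, 15], and ultimately stationary policies also arise for sums of discounted criteria [7]. Those works compare rational functions or sums of exponentials. We have no such form available. Instead, we multiply each comparison by a determinant, which reduces it to a finite sum, and use the fact that the reciprocal of this determinant preserves signs.

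## 2. UTILITY FUNCTIONS

A utility function is any non-decreasing function $U:\mathbb R\to\mathbb R$. A statement holds *at low wealth* if it holds for all $w$ in some half-line $(-\infty,w']$. A function is *ultimately signed* if it is non-negative at low wealth or non-positive at low wealth. A *lottery* is a random reward with finitely many values. The preference between lotteries $X$ and $Y$ is given by the sign of
$$\psi(w)=E[U(w+X)]-E[U(w+Y)].$$
Following Bell [2], $U$ is *zero-switch* if no such $\psi$ takes both signs. We call $U$ **ultimately zero-switch** if every such $\psi$ is ultimately signed.

A *kernel* is a formal sum $\mu=\sum_{c\ge0}\mu_cz^c$ with real exponents and coefficients that has finitely many terms in each bounded range of exponents. Kernels form a commutative ring. We write
$$(\mu F)(w)=\sum_c\mu_cF(w-c),\qquad \hat\mu(\theta)=\sum_c\mu_ce^{\theta c}.$$
We rearrange such sums only when they converge absolutely or their terms have one sign. Up to translation and scaling, the functions $\psi$ are the functions $\mu U$ for finite kernels $\mu$ with $\hat\mu(0)=0$.

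The following utility functions are ultimately zero-switch.

- **Functions given at low wealth by a formula** in real constants, arithmetic operations, $\exp$ and $\ln$. The function $\mu U$ is again of this kind, and Hardy proved that all such functions are ultimately signed [9]. Examples are $-(-w)^\zeta$, $-\ln(1-w)$ and the *sumex* functions $\sum_jq_j(w)\gamma_j^w$, with polynomials $q_j$ and $\gamma_j>0$.
- **Mixtures of exponential utility functions** [5], where $U'(w)=\int_{[0,\infty)}e^{-\theta w}d\xi(\theta)$ for a measure $\xi\ge0$. Here $\mu U(w)=-\int\theta^{-1}\hat\mu(\theta)e^{-\theta w}d\xi(\theta)$. If $\mu\ne0$, the integrand has finitely many zeros in $\theta$. Among the intervals into which they cut $[0,\infty)$, the rightmost one of positive measure dominates at low wealth.

In contrast, $w-\gamma^w+\varepsilon\sin w$ is not ultimately zero-switch for any $0<\varepsilon\le1$, since $(z-1)^2(z-\gamma^{-1})$ maps it to a nonzero sinusoid.

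**LEMMA 1.** *If $U$ is ultimately zero-switch, then $\mu U(w)-\kappa e^{-\theta w}$ is ultimately signed for every finite kernel $\mu$ and all real $\kappa$ and $\theta$.*

PROOF. Let $F$ be a Borel function such that $(z^h-1)F$ is ultimately signed for every $h>0$. We claim that $F-\kappa$ is ultimately signed for every $\kappa$. The sets
$$E_N^\pm=\{h>0:\ \pm[F(w-h)-F(w)]\ge0\text{ for all }w\le-N\},\qquad N\in\mathbb N,$$
cover $(0,\infty)$ and are closed under addition. Their complements are projections of Borel sets, so they are Lebesgue measurable. One of them therefore has positive measure, and after replacing $F$ with $-F$ if necessary it is $E_N^+$. By Steinhaus's theorem, $E_N^++E_N^+$ contains an interval. Thus $E_N^+$ contains a half-line $[h_0,\infty)$. If $F(w)>\kappa$ for some $w\le-N$, then $F>\kappa$ on $(-\infty,w-h_0]$. Otherwise $F\le\kappa$ on $(-\infty,-N]$. This proves the claim.

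The claim applies to $F=\mu U$, since the coefficients of $(z^h-1)\mu$ sum to zero. Thus $\mu U$ is ultimately signed for every finite $\mu$. The claim then applies to $F(w)=e^{\theta w}\mu U(w)$, since $(z^h-1)F(w)=e^{\theta w}[(e^{-\theta h}z^h-1)\mu U](w)$. □

We distinguish two cases. In the *bounded case*, $U$ is bounded below, and we subtract a constant so that $U(-\infty)=0$. In the *unbounded case*, $U(-\infty)=-\infty$. We call $U$ *flat* if it is constant at low wealth. Let
$$\Theta=\{\theta\ge0:\ \liminf_{w\to-\infty}e^{\theta w}|U(w)|>0\}.$$

Let $U$ be ultimately zero-switch and not flat. Then $U\ne0$ at low wealth, and $(z-x)U$ is ultimately signed for every real $x$. Hence $U(w-1)/U(w)$ converges to a limit $e^\lambda\in[0,\infty]$ as $w\to-\infty$. Iterating this ratio and using the monotonicity of $U$ shows that $e^{\theta w}|U(w)|\to\infty$ for every $\theta<\lambda$. For every $\theta>\lambda$, it shows that $e^{\theta w}|U(w)|\to0$ and that, at low wealth,
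$$|U(w-c)|\le e^{|\theta|}e^{\theta c}|U(w)|\quad\text{for all }c\ge0.\tag{1}$$
In the bounded case, $\lambda\le0$ and $\Theta$ is empty. In the unbounded case, $\Theta$ contains $0$ and equals $[0,\lambda)$ or $[0,\lambda]$.

We call $U$ *regular* if $\lambda<0$ or $\lambda\in\Theta$. Power, logarithmic and non-constant sumex utility functions are regular. We call $U$ *critical* if it is not regular and $\lambda<\infty$. Then $\lambda\ge0$, and $e^{\lambda w}U(w)\to0$ by Lemma 1.

## 3. GOAL-DIRECTED MDPS

A goal-directed Markov decision problem (GDMDP) has a finite state set $S$, goal states $G$, and a finite nonempty action set $A_s$ for each of the $n$ states $s\in S'=S\setminus G$. Action $a$ leads from $s$ to $s'$ with probability $P(s'|s,a)$ and lowers the wealth level by the cost $c(s,a,s')=-r(s,a,s')>0$. Let $c_{\min}$ and $c_{\max}$ be the extreme costs, and let $p_{\min}$ be the smallest positive transition probability. The state $s_t$ and the wealth level $w_t$ stop changing at the time $\tau\le\infty$ at which a goal state is reached.

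A policy $\sigma$ may use the history and may randomize. Its value is $v^\sigma(s,w)=\lim_tE^\sigma_{s,w}[U(w_t)]$, and $v^*=\sup_\sigma v^\sigma$. Deterministic policies suffice for this supremum, since every policy is a mixture of them. As in [13], **we assume that all optimal values are finite.** Conditioning on the first step gives $v^*(g,w)=U(w)$ for $g\in G$ and
$$v^*(s,w)=\max_{a\in A_s}\sum_{s'}P(s'|s,a)\,v^*(s',w-c(s,a,s')).\tag{2}$$
A policy that always executes a maximizing action is optimal, because then $v^*(s,w)=E[v^*(s_t,w_t)]\le E[U(w_t)]$ for all $t$. A GDMDP *has a threshold* if some stationary and deterministic (SD) policy is optimal in all states at low wealth.

Let $m_s^\sigma$ be the kernel whose coefficient of $z^c$ is the probability that $\sigma$, started in $s$, reaches a goal state with total cost $c$. A policy is *proper* if it reaches a goal state almost surely. We have $v^\sigma(s,\cdot)=m^\sigma_sU$, except that the value is $-\infty$ in the unbounded case if $\sigma$ is not proper from $s$.

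For an SD policy $\pi$, let $M_\pi$ be the $S'\times S'$ matrix with entries $P(s'|s,\pi(s))z^{c(s,\pi(s),s')}$. Let $b_\pi$ be the vector obtained by summing the same expression over $s'\in G$. Then $m^\pi=\sum_jM_\pi^jb_\pi$. Define
$$Q_\pi=\det(I-M_\pi),\qquad N^\pi=\operatorname{adj}(I-M_\pi)\,b_\pi,\qquad \Gamma_\pi=1/Q_\pi,$$
and put $N_g^\pi=Q_\pi$ for $g\in G$. The kernels $Q_\pi$ and $N_s^\pi$ are finite, and $m_s^\pi=\Gamma_\pi N_s^\pi$ for all $s\in S$. Let $\rho_\pi(\theta)$ be the spectral radius of $\hat M_\pi(\theta)$. It is continuous and non-decreasing in $\theta$, and it is less than one for $\theta<0$.

The positivity in the next lemma is classical and also follows from MacMahon's master theorem.

**LEMMA 2.** *The kernel $\Gamma_\pi$ has non-negative coefficients and constant term one. If $\rho_\pi(\theta)<1$, then $\hat\Gamma_\pi(\theta)=1/\hat Q_\pi(\theta)<\infty$. If $\pi$ is proper and all $\hat m_s^\pi(\theta)$ are finite, then $\rho_\pi(\theta)<1$.*

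PROOF. Let $M_{[i]}$ be the leading $i\times i$ block of $M_\pi$. By Cramer's rule, $\det(I-M_{[i-1]})/\det(I-M_{[i]})$ is the $(i,i)$ entry of $(I-M_{[i]})^{-1}$. Therefore
$$\Gamma_\pi=\prod_{i=1}^n\sum_{j\ge0}(M_{[i]}^j)_{ii},$$
which gives the first two statements. For the third, the vector $y=\hat m^\pi(\theta)$ is strictly positive. The vectors $\hat M_\pi(\theta)^ty$ tend to zero because they are the tails of a convergent series. □

## 4. PLANNING OBJECTIVES

Some SD policies can have value $-\infty$, so we first identify those that may be compared. In this section, $U$ is ultimately zero-switch and not flat. An SD policy is **admissible** if $\rho_\pi(\theta)<1$ for all $\theta\in\Theta$. In the bounded case, every SD policy is admissible. In the unbounded case, admissible policies are proper. By Lemma 2, every SD policy with finite values is admissible.

**LEMMA 3.** *An admissible policy exists.*

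PROOF. There are finitely many SD policies and $\rho_\pi$ is monotone. It thus suffices to find, for each $\theta\in\Theta$, one with $\rho_\pi(\theta)<1$. We may assume the unbounded case.

For $\theta=0$, finiteness of the optimal values implies that a goal state is reachable from every state. Always choosing the first action of a shortest path to a goal state gives a proper policy.

For $\theta>0$, let $y_s=\inf_\sigma E_s^\sigma[e^{\theta C}]$, where $C$ is the total cost. This is finite because $\theta\in\Theta$ and the optimal values are finite. We have $y\ge1$ and $y_s=\min_a\sum_{s'}P(s'|s,a)e^{\theta c(s,a,s')}y_{s'}$. An SD policy that attains these minima satisfies $E_s[e^{\theta(w_0-w_t)}]\le y_s$ for all $t$. Hence $E_s[e^{\theta C}]<\infty$, and Lemma 2 applies. □

If $U$ is critical, an admissible policy can still have value $-\infty$, and $\Gamma_\pi U$ can diverge. The next lemma avoids this by writing $U$ as a positive combination of translates of a smaller function. The letter $K$ denotes constants that may change from line to line.

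**LEMMA 4.** *There are a function $f$, obtained by applying a finite kernel to $U$, and a non-negative kernel $\nu$ with constant term one, such that:*

1. *At low wealth, $fU\ge0$ and $U=\nu f$. In particular, $|f|\le|U|$.*
2. *In the unbounded case, $f(w)\to-\infty$ and $\liminf e^{\theta w}|f(w)|>0$ for all $\theta\in\Theta$.*
3. *At low wealth, $\Gamma_\pi|f|\le K|U|$ for all admissible $\pi$.*

PROOF. If $U$ is not critical, take $f=U$ and $\nu=1$. Only the third statement needs proof. If $U$ is regular, then $\rho_\pi(\theta)<1$ for some $\theta>\lambda$, and we apply Eq. (1) and Lemma 2. If $\lambda=\infty$, then an admissible policy has no cycle, since a cycle would make $\rho_\pi$ unbounded. Thus $\Gamma_\pi=1$.

Now let $U$ be critical. Every admissible $\pi$ has $\rho_\pi(\theta)<1$ for all $\theta<\lambda$. The function $\hat Q_\pi$ is entire and not identically zero. Hence there is an integer $k\ge1$ such that, for all admissible $\pi$ and all $t\ge1$,
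$$\sum_{c\le t}\Gamma_{\pi,c}\,e^{\lambda c}\le e\,\hat\Gamma_\pi(\lambda-1/t)\le Kt^{k-1}.$$
Summing over dyadic ranges of $c$ gives
$$\sum_c\Gamma_{\pi,c}\,e^{\lambda c}(1+c)^{-k}<\infty.\tag{3}$$

Take $f=(1-e^{-\lambda}z)^kU$ and $\nu=(1-e^{-\lambda}z)^{-k}$. Let $L_0(w)=e^{\lambda w}|U(w)|$ and $L_{j+1}=(1-z)L_j$. Each $L_j$ tends to zero as $w\to-\infty$, so
$$L_j(w)=\sum_{i\ge0}L_{j+1}(w-i).$$
Each $L_j$ is ultimately signed by Lemma 1. This identity therefore shows inductively that each $L_j$ is non-negative at low wealth. It follows that $f$ has the sign of $U$ and that $L_k(w)=e^{\lambda w}|f(w)|$. Iterating the identity gives
$$L_0(w)=\sum_{i\ge0}\binom{i+k-1}{k-1}L_k(w-i),$$
which is the first statement.

Since $L_{k+1}\ge0$, the values $L_k(w-i)$ are non-increasing in $i$. Thus $L_0(w)\ge\binom{j+k}{k}L_k(w-j)$ for all integers $j\ge0$. Using Eq. (1) for the fractional part of $c$, we obtain at low wealth
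$$|f(w-c)|\le Ke^{\lambda c}(1+c)^{-k}|U(w)|\quad\text{for all }c\ge0.$$
Together with Eq. (3), this gives the third statement.

In the unbounded case, $\lambda>0$. Suppose that $|f(w)|\le e^{-\theta w}$ at low wealth for some $\theta<\lambda$. Then $|U(w)|\le\hat\nu(\theta)e^{-\theta w}$ with $\hat\nu(\theta)<\infty$, which contradicts $e^{\theta w}|U(w)|\to\infty$. By Lemma 1, therefore, $|f(w)|\ge e^{-\theta w}$ at low wealth for every $\theta<\lambda$. This gives the second statement. □

## 5. INDUCTIVE FOUNDATION

We now construct the policy for low wealth levels. Consider first a general two-state GDMDP, where action $k$ costs $c_k$ and fails to reach the goal state with probability $p_k$. Let $\pi$ always execute action 1. The gain from executing action $k$ once and then following $\pi$ is an infinite series. Multiplying it by $Q_\pi=1-p_1z^{c_1}$ leaves only $T_kU$, where
$$T_k=(1-p_k)z^{c_k}-(1-p_1)z^{c_1}+(p_k-p_1)z^{c_1+c_k}.\tag{4}$$
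This compares two lotteries and thus is ultimately signed. The gain itself is $\Gamma_\pi T_kU$ and inherits the sign, provided that the series converges.

In general, we define the finite **test kernels**
$$T^\pi_{s,a}=\sum_{s'}P(s'|s,a)z^{c(s,a,s')}N^\pi_{s'}-N^\pi_s.$$
If $\pi$ is proper, then $\hat T^\pi_{s,a}(0)=0$, so $T^\pi_{s,a}U$ compares two lotteries. We say that $\pi$ *passes the test* $(s,a)$ if $T^\pi_{s,a}U\le0$ at low wealth.

> **Algorithm 1 (Inductive Foundation)**
> 1. Choose an admissible policy $\pi$.
> 2. While $\pi$ fails some test $(s,a)$, set $\pi(s)\leftarrow a$.
> 3. Return $\pi$ and a level $\underline w$ with $T^\pi_{s,a}U\le0$ on $(-\infty,\underline w]$ for all $s$ and $a$.

Lemmas 5 and 6 use the assumptions of Section 4. For admissible $\pi$, put $V_s^\pi=m_s^\pi f$. By Lemma 4, the following series converge absolutely at low wealth:
$$\Delta^f_{s,a}:=\sum_{s'}P(s'|s,a)z^{c(s,a,s')}V^\pi_{s'}-V^\pi_s=\Gamma_\pi(T^\pi_{s,a}f),\qquad T^\pi_{s,a}U=\nu(T^\pi_{s,a}f).$$
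The function $T^\pi_{s,a}f$ is ultimately signed, and both $\Gamma_\pi$ and $\nu$ are non-negative with constant term one. There are thus two possibilities:

- If $\pi$ passes the test, then $T^\pi_{s,a}f\le0$ and $\Delta^f_{s,a}\le0$ at low wealth.
- If $\pi$ fails the test, then $\Delta^f_{s,a}\ge0$ at low wealth, and it is positive at arbitrarily low wealth levels.

**LEMMA 5.** *Algorithm 1 visits only admissible policies and terminates.*

PROOF. Let $\pi'$ result from an admissible $\pi$ by one step, for the failed test $(s,a)$. Iterating $\Delta^f_{x,\pi'(x)}\ge0$ gives, for every state $x$ and at low wealth,
$$V_x^\pi(w)\le E^{\pi'}_{x,w}[f(w_\tau);\tau\le t]+E^{\pi'}_{x,w}[V^\pi_{s_t}(w_t);\tau>t].$$
The first term tends to $m_x^{\pi'}f(w)$.

In the bounded case, $0\le V^\pi_x\le U$, so the second term tends to zero. Also, $\pi'$ is admissible.

In the unbounded case, both terms are non-positive. Since $\pi$ is proper, $V_x^\pi(w)\to-\infty$ as $w\to-\infty$ for every $x$. The inequality therefore forces $\Pr(\tau>t)\to0$, so $\pi'$ is proper. Dropping the second term shows that $m_x^{\pi'}|f|$ is finite. Lemmas 4 and 2 then show that $\pi'$ is admissible.

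In both cases, $V^{\pi'}\ge V^\pi$ at low wealth. One more step of the policy-evaluation equation gives $V_s^{\pi'}\ge V_s^\pi+\Delta^f_{s,a}$. The improvement is thus strict at arbitrarily low wealth levels, and no policy is visited twice. □

**LEMMA 6.** *An admissible policy $\pi$ that passes all tests is optimal at low wealth.*

PROOF. Take $w$ low enough that Lemma 4, Eq. (1) for one fixed $\theta>\lambda$ (if $\lambda<\infty$), and all inequalities $\Delta^f_{s,a}\le0$ hold on $(-\infty,w]$. Let $\sigma$ be deterministic with $v^\sigma(s,w)>-\infty$. We regard $\sigma$ as a fixed function of the history of states and actions, and run it from any level $x\le w$. Then
$$V_s^\pi(x)\ge E^\sigma_{s,x}[f(w_\tau);\tau\le t]+E^\sigma_{s,x}[V^\pi_{s_t}(w_t);\tau>t].$$
We show that the limit inferior of the second term is non-negative. This is immediate in the bounded case. In the unbounded case, $\sigma$ is proper from $s$, and there are two possibilities.

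- If $\lambda<\infty$, then $|V^\pi_{s'}|\le K|U|$ by Lemma 4 and Eq. (1). Eq. (1) also shows that $E^\sigma_{s,x}|U(w_\tau)|<\infty$. The absolute value of the second term is at most $K\,E^\sigma_{s,x}[|U(w_\tau)|;\tau>t]$, which tends to zero.
- If $\lambda=\infty$, then $\Pr(\tau>t)>0$ implies $|v^\sigma(s,w)|\ge p_{\min}^t|U(w-tc_{\min})|$. This bound tends to infinity with $t$. Thus $\tau$ is bounded, and the second term eventually vanishes.

Hence $m_s^\sigma f\le m_s^\pi f$ on $(-\infty,w]$. Applying $\nu$, with all terms of one sign, gives
$$v^\sigma(s,w)=\nu(m_s^\sigma f)(w)\le\nu(m_s^\pi f)(w)=v^\pi(s,w).\qquad\square$$

We can now state the generalization of Theorem 3 of [13].

**THEOREM 7.** *Let $U$ be ultimately zero-switch, and consider a GDMDP with finite optimal values. There are an admissible policy $\pi$ and a level $\underline w$ such that*
$$T^\pi_{s,a}U(w)\le0\quad\text{for all }s\in S',\ a\in A_s,\ w\le\underline w,\tag{5}$$
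*and Algorithm 1 finds them with finitely many tests. For every such pair, $v^\pi(s,w)=v^*(s,w)$ for all states $s$ and all $w\le\underline w$.*

PROOF. Assume first that $U$ is not flat. Existence follows from Lemmas 3 and 5. By Lemma 6, $\pi$ is optimal at low wealth. Its values are then finite at all wealth levels by monotonicity.

Fix $s$ and $a$, omit the indices, and let
$$\Delta^U=\sum_{s'}P(s'|s,a)z^{c(s,a,s')}v^\pi(s',\cdot)-v^\pi(s,\cdot).$$
We have $Q\Delta^U=TU$ everywhere. At low wealth, we also have
$$\Delta^U=\nu\Delta^f=\nu\Gamma(Tf)=\Gamma(TU),$$
where the last rearrangement is valid because $Tf\le0$.

If $U$ is flat, every SD policy is admissible, passes all tests, and is optimal at low wealth. Both identities then hold as well, since $\Delta^U$ and $TU$ vanish at low wealth.

We extend the second identity to any $w\le\underline w$. Choose $y$ so large that it holds on $(-\infty,w-y]$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ consists of the terms with exponents less than $y$. The kernel $R=\Gamma''Q=1-\Gamma'Q$ is finite and has only exponents of at least $y$. At the level $w$, therefore,
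$$\Delta^U=\Gamma'Q\Delta^U+R\Delta^U=\Gamma'(TU)+R\,\Gamma(TU)=\Gamma'(TU)+\Gamma''(TU)\le0.$$

Thus $v^\pi$ satisfies Eq. (2) on $(-\infty,\underline w]$. It agrees with $v^*$ at low wealth, and Eq. (2) extends this agreement up to $\underline w$ in steps of length $c_{\min}$. □

The hypothesis on $U$ cannot be weakened. Under mild additional assumptions, it is necessary even for finite memory. A policy has *finite memory* if its action is determined by a deterministic finite automaton that reads the transitions.

**THEOREM 8.** *For every utility function $U$, statements 1 and 2 below are equivalent. If $U$ is continuous and $|U(w)|\le Ke^{-\theta w}$ for some $K,\theta>0$ and all $w\le0$, then they are also equivalent to statement 3.*

1. *$U$ is ultimately zero-switch.*
2. *Every GDMDP with finite optimal values has a threshold.*
3. *Every GDMDP with finite optimal values has an optimal finite-memory policy for each initial state and initial wealth level.*

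PROOF. Theorem 7 shows that 1 implies 2. For the converse, shift two given lotteries by a common constant so that their rewards are negative. Offer them as the two actions of a single non-goal state, with one goal state for each outcome. A threshold then makes $\psi$ ultimately signed.

Statement 2 implies 3, because only finitely many wealth levels above the threshold are reachable and the automaton can track them.

Finally, suppose that 1 fails for two lotteries with negative rewards. The open sets $\{\psi>0\}$ and $\{\psi<0\}$ are unbounded below. We use a category argument of the kind introduced by Kingman [11]. For positive integers $l$ and $N$ and each sign, consider the set of $c>0$ with $\pm\psi(-jlc)>0$ for some integer $j\ge N$. It is open. It is also dense, since the multiples $jlI$, $j\ge N$, of any open interval $I\subset(0,\infty)$ cover a half-line. By Baire's theorem, some $c$ lies in all of these sets.

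Let the start state have one action of cost $c$. With probability $p\in(0,e^{-\theta c})$ it returns to the start state. Otherwise it leads to a state that offers the two lotteries. All values are finite. From wealth level zero, the choice is reached after $j$ steps with positive probability for every $j\ge1$, and the optimal choice follows the sign of $\psi(-jc)$. The choice of a finite-memory policy is eventually periodic in $j$, say with period $l$. But $\psi(-jlc)$ takes both signs infinitely often, so this policy is not optimal. □

We next allow rewards of both signs and define values as expected utilities of the final wealth level. The second part below resembles the lack of a wealth-independent tail strategy in solvency games [3].

**THEOREM 9.**

1. *If $U$ is ultimately zero-switch, every cycle of transitions has negative total reward, and the optimal values are finite, then a threshold exists.*
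2. *If $U$ is not zero-switch and $|U(w)|\le Ke^{\theta w}$ for some $K,\theta>0$ and all $w\ge0$, then some problem in which positive cycles are allowed has no threshold, although all of its policies are proper and have finite values.*

PROOF. For the first part, we use the standard reweighting by potentials. Choose $\varepsilon>0$ such that all cycles remain negative for the rewards $r+\varepsilon$. Let $\phi(s)$ be the largest total of these rewards on a finite, possibly empty, path from $s$. Then $\phi=0$ on $G$, and $r(s,a,s')+\phi(s')-\phi(s)\le-\varepsilon$. For these new rewards, the value of a policy at $(s,w+\phi(s))$ equals its old value at $(s,w)$. Theorem 7 now applies.

For the second part, Theorem 8's one-step problem suffices unless $U$ is ultimately zero-switch. In that case, there are lotteries $X$ and $Y$ with $\psi\le0$ at low wealth and $\psi(w_1)>0$ for some $w_1$. Fix $\beta>\theta$ and define
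$$H(w)=e^{-\beta w}\max(\psi(w),0),\qquad \Phi(w)=\sum_{j\in\mathbb Z}H(w+jh).$$
The function $H$ vanishes at low wealth and decays exponentially at high wealth. For sufficiently large $h$, we therefore have $\Phi(w_1+h/2)<H(w_1)\le\Phi(w_1)$.

Let state $o$ offer $X$ or $Y$, and let state $o'$ offer only $Y$. State $\ell$ returns to itself with probability $p=e^{-\beta h}$ and reward $h$, and otherwise moves to $o$ with reward zero. State $\ell'$ does the same but moves to $o'$. At low wealth,
$$v^*(\ell,w)-v^*(\ell',w)=(1-p)\sum_{j\ge0}p^j\max(\psi(w+jh),0)=(1-p)e^{\beta w}\Phi(w).$$

Define $\alpha\in(0,1)$ by $\alpha=(1-\alpha)e^{\beta h/2}$. In the start state, the first action leads to $\ell$ with probability $\alpha$ and reward zero, and otherwise to $\ell'$ with reward $h/2$. The second action is the same with $\ell$ and $\ell'$ exchanged. All policies are proper, and their values are finite because $\beta>\theta$. At low wealth, the advantage of the first action over the second is
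$$\alpha(1-p)e^{\beta w}[\Phi(w)-\Phi(w+h/2)].$$
For all large integers $j$, this is positive at $w_1-jh$ and negative at $w_1-jh-h/2$. □

## 6. BACKWARD-INDUCTION METHOD

Algorithm 1 gives no useful bound on the number of steps. Lemma 2 of [13] instead optimizes two criteria in sequence, first the exponential one and then the linear one. We now find the corresponding sequence of criteria for every regular utility function, assuming integer rewards. The resulting linear programs resemble those for exponential utility functions [6] and sensitive discount optimality [10].

Let $U$ be ultimately zero-switch and regular. Define $u_0=\epsilon_0U$ and
$$\eta_i=\inf\{x\ge0:\ zu_i\le xu_i\text{ at low wealth}\},\qquad u_{i+1}=\epsilon_{i+1}(z-\eta_i)u_i.$$
The signs $\epsilon_i=\pm1$ are chosen so that $u_i\ge0$ at low wealth, which Lemma 1 permits. Let $d$ be the first index for which $u_d$ vanishes at low wealth, or $(n+1)c_{\max}+1$ if that is smaller.

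We have $\eta_0=e^\lambda<\infty$. By Lemma 1, $u_{i+1}\le\delta u_i$ at low wealth for every $\delta>0$. Moreover, $\eta_{i+1}\le\eta_i$ for $i+1<d$. Otherwise, choose $\eta_i<x<x'<\eta_{i+1}$ and a sufficiently low $w$ with $u_{i+1}(w)>0$. For all $j$, we would then have
$$x'^ju_{i+1}(w)\le u_{i+1}(w-j)\le u_i(w-j)\le x^ju_i(w),$$
which is impossible.

Let $J$ be the lower bidiagonal $d\times d$ matrix with $J_{ii}=\eta_i$ and $J_{i,i-1}=\epsilon_i$, indexed from zero. Let $\bar y=(\epsilon_0,0,\dots,0)^\top$. Since $zu_i=\eta_iu_i+\epsilon_{i+1}u_{i+1}$, every polynomial $T$ of degree at most $(n+1)c_{\max}$ satisfies, at low wealth,
$$TU=\sum_{i<d}(T(J)\bar y)_i\,u_i.\tag{6}$$
All test kernels obey this degree bound. Thus a test is passed if and only if $T(J)\bar y$ is lexicographically non-positive.

For vectors $y_s\in\mathbb R^d$, with $y_g=\bar y$ for $g\in G$, write
$$\delta_{s,a}=\sum_{s'}P(s'|s,a)J^{c(s,a,s')}y_{s'}-y_s.$$
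Component $i$ of $\delta_{s,a}$ involves only components $0,\dots,i$ of the vectors $y_s$.

> **Algorithm 2 (Inductive Foundation for Integer Rewards)**
>
> For $i=0,\dots,d-1$:
> 1. With the earlier components fixed, minimize $\sum_{s\in S'}y_{s,i}$ subject to $\delta_{s,a,i}\le0$ for all remaining actions.
> 2. Delete the actions with $\delta_{s,a,i}<0$.
>
> Return any SD policy that uses only remaining actions.

**THEOREM 10.** *Let $U$ be ultimately zero-switch and regular, and consider a GDMDP with integer rewards and finite optimal values. Algorithm 2 returns an admissible policy that passes all tests and hence is optimal at low wealth. If the probabilities and the $\eta_i$ are rational, and the $\eta_i$ and $\epsilon_i$ are given, then it runs in time polynomial in the input size with rewards written in unary.*

PROOF. Let $\pi$ be a policy from Theorem 7. Substituting $z=\eta_i\le e^\lambda$ into $M_\pi$ gives a matrix $M_i$ with spectral radius less than one. Hence $Q_\pi(J)$ is lower triangular with positive diagonal, and its inverse preserves lexicographic signs.

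Put $y_s^*=Q_\pi(J)^{-1}N_s^\pi(J)\bar y$. For these vectors,
$$\delta_{s,a}=Q_\pi(J)^{-1}T^\pi_{s,a}(J)\bar y.$$
This is lexicographically non-positive, and it is zero for $a=\pi(s)$.

Assume that the first $i$ programs have returned the components of $y^*$. Then the actions of $\pi$ remain, and $y^*_{\cdot,i}$ is feasible for the next program. For any feasible solution, its difference $x$ from $y^*_{\cdot,i}$ satisfies $(I-M_i)x\ge0$ and therefore $x\ge0$. Thus $y^*_{\cdot,i}$ is the unique minimizer.

An action that is never deleted has $T^\pi_{s,a}U=0$ at low wealth by Eq. (6). It therefore attains the maximum in Eq. (2) at low wealth. Hence the returned policy is optimal at low wealth, has finite values, and is admissible. It passes all tests, since $f=U$ here and a failed test would give a strict improvement.

The formula for $y^*$ shows that all numbers have polynomially many bits. □

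For example, let $U(w)=-x^\zeta$ with $x=-w\ge0$ and $\zeta>0$. Then
$$u_i=|\zeta(\zeta-1)\cdots(\zeta-i+1)|\int_{[0,1]^i}(x+t_1+\dots+t_i)^{\zeta-i}\,dt.$$
Thus $\eta_i=1$ and $\epsilon_{i+1}=\operatorname{sign}(\zeta-i)$, and Algorithm 2 takes polynomial time. For non-integer $\zeta$, its output depends only on $\lceil\zeta\rceil$.

The integral also gives $u_{i+1}\le2^\zeta(\zeta+d)u_i/x$ for $x\ge1$ and $i<d$. Let $B$ bound $\sum_{j>i}|\alpha_j|/|\alpha_i|$ over all nonzero vectors $\alpha=T^\pi_{s,a}(J)\bar y$, where $\alpha_i$ is the first nonzero component. Then Eq. (5) holds for
$$\underline w=-2^\zeta(\zeta+d)(1+B).$$

We now turn to the wealth levels above the threshold. The **backward-induction method** starts from $v^*=v^\pi$ on $(-\infty,\underline w]$. It then applies Eq. (2) to successive intervals of length $c_{\min}$ until it reaches the initial wealth level $w_0$. For sumex utility functions, all of these steps have closed forms. This rests on the known fact that policy evaluation is closed on exponential polynomials [14].

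**THEOREM 11.** *Let $U(w)=\sum_jq_j(w)\gamma_j^w$ on $(-\infty,w_0]$, and consider a GDMDP with finite optimal values.*

1. *On $(-\infty,w_0]$, each $v^*(s,\cdot)$ consists of finitely many sumex segments, and an optimal policy changes its action finitely often. Both can be determined with finitely many arithmetic operations, evaluations of exponentials, comparisons, and determinations of the real zeros of sumex functions.*
2. *Fix $U$, with rational coefficients and rational $\gamma_j$. Let the probabilities be rational, and let the rewards and $w_0$ be integers written in unary. Then the optimal values at $w_0$ and an optimal policy can be computed exactly in exponential time. The time is polynomial if $U$ is a linear function plus a linear combination of exponentials.*

PROOF. We may assume that $U$ is not constant on $(-\infty,w_0]$ and is normalized as in Section 2. Then $U$ is regular, with $\lambda=\max_j(-\ln\gamma_j)$. Let $\mathcal E$ be the span of the functions $w^k\gamma_j^w$ with $k\le\deg q_j$. This space is closed under translation. By Rolle's theorem, its nonzero elements have fewer than $\dim\mathcal E$ real zeros.

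For the first part, an admissible policy can be found by enumeration. Every test concerns an element of $\mathcal E$ and is decided by its dominant coefficient. Comparing this coefficient with the others yields a level $\underline w\le w_0$ that satisfies Eq. (5).

The series $\Gamma_\pi N_s^\pi U$ converges coefficient by coefficient in $\mathcal E$, because $\rho_\pi(\theta)<1$ for some $\theta>\lambda$. Hence $v^\pi(s,\cdot)\in\mathcal E$. It is the unique solution of $Q_\pi v=N_s^\pi U$, since $Q_\pi$ acts triangularly on $\mathcal E$ with diagonal entries $\hat Q_\pi(-\ln\gamma_j)>0$.

Suppose that $v^*$ has finitely many segments in $\mathcal E$ up to some level. On the next interval of length $c_{\min}$, each sum in Eq. (2) has finitely many such segments. So does their maximum, by the bound on zeros. After $\lceil(w_0-\underline w)/c_{\min}\rceil$ intervals, the method terminates.

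For the second part, each $\eta_i$ is one of the numbers $1/\gamma_j$, so Theorem 10 gives $\pi$ in polynomial time. The coefficients of the functions $T^\pi_{s,a}U$ in $\mathcal E$ have polynomially many bits. All ratios of nonzero coefficients are therefore bounded by some $B\ge2$ that is at most exponential.

Of any two basis functions of $\mathcal E$, the smaller is $O(1/|w|)$ times the larger as $w\to-\infty$. Thus an integer threshold with $|\underline w|=O(B+|w_0|)$ suffices.

If $U$ is linear plus exponentials, the coefficient of $w$ in $T^\pi_{s,a}U$ vanishes. Indeed, either $U$ has no such term, or $\pi$ is proper and $\hat T^\pi_{s,a}(0)=0$. The remaining basis functions are exponentially separated, so $|\underline w|=O(\log B+|w_0|)$ suffices.

Finally, we evaluate Eq. (2) only at the integers in $(\underline w,w_0]$. Each level multiplies a common denominator by a factor with polynomially many bits. The total time is thus polynomial in the input size and $|\underline w|$. □

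## 7. EXAMPLE

The termite problem of [13] is a two-state GDMDP. Its three actions are to treat the house oneself, to hire a professional, and to buy a new house. They cost $100$, $1{,}000$ and $10{,}000$, and fail with probabilities $0.75$, $0.05$ and $0$. For the one-switch utility function used there, buying a new house is optimal at low wealth.

Consider instead $U(w)=-x^\zeta$, with $x=-w\ge0$ and any $\zeta>0$. The policy $\pi$ that always executes action 1 is admissible. Eq. (4) gives
$$T_2=0.95z^{1000}-0.7z^{1100}-0.25z^{100},\qquad T_3=z^{10000}-0.75z^{10100}-0.25z^{100}.$$
We divide $T_2U$ by $(x+1000)^\zeta$ and $T_3U$ by $(x+10000)^\zeta$, and use $1+y\le e^y$. Eq. (5) then follows from
$$0.7e^t+0.25e^{-9t}\le0.95\quad\text{for }t=\frac{100\zeta}{x+1000},$$
$$0.75e^t+0.25e^{-99t}\le1\quad\text{for }t=\frac{100\zeta}{x+10000}.$$
Both left-hand sides are convex in $t$, and both inequalities hold at $t=0$ and $t=1/4$. By Theorem 7, treating the house oneself is therefore optimal for all
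$$w\le\min(0,\ 1000-400\zeta).$$
No infinite series had to be evaluated.

This policy is not always optimal above the threshold. For $\zeta=100$ and $w=0$, the outcome with exactly 350 attempts alone contributes a loss of $0.25\cdot0.75^{349}\cdot35000^{100}$. This exceeds the loss $10000^{100}$ of buying a new house at once.

## 8. CONCLUSIONS

For GDMDPs with strictly negative rewards and finite optimal values, a utility function always has a wealth level threshold exactly when it has one for every choice between two finite lotteries. The threshold follows from finitely many finite sums, and backward induction is exact for all sumex utility functions.

Two questions remain. For utility functions that are not sumex, the values are generally infinite series, and we have not shown how to decide exact ties between them above the threshold. We have also not treated cycles with zero total reward, which lie between the two parts of Theorem 9.
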